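\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Finite length of non-potential monotone dynamics]{Finite length of the orbits of non-potential monotone dynamics and forward-backward algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient orbits of a convex function on $\R^n$ have finite length. We determine which non-potential terms can be added without losing this estimate. Let $B$ be monotone and Lipschitz continuous. The orbits of $\dot x+\partial\Phi(x)+Bx\ni0$ have length bounded by a multiple of the initial distance to the equilibria, uniformly in the convex function $\Phi$, if and only if the curl of $B$ is dominated by a fixed multiple of its divergence on all two-dimensional planes. For cocoercive $B$, the same condition characterizes the same property of the forward-backward algorithm, at every step size in the classical range. Cocoercivity alone does not give finite length. We also prove finite length for the semigroups of all angle-bounded maximal monotone operators, and for the regularized Newton dynamic of an arbitrary maximal monotone operator when the regularization vanishes like $e^{-\alpha t}$, $0<\alpha<1$. The last result fails at both endpoints. The proofs use an interpolation inequality for polygonal paths and a Lyapunov function obtained from surfaces of almost least area.
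\end{abstract}

\maketitle

\section*{Introduction}

In all that follows, the ambient space is $\R^n$, with its Euclidean scalar product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. We consider dynamics attached to the inclusion
\begin{equation}\label{pb}
\partial\Phi(x)+Bx\ni0,
\end{equation}
where $\Phi:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $B:\R^n\to\R^n$ is monotone and Lipschitz continuous. The letter $S$ always denotes the set of zeros of the operator under consideration. We call $B$ $\beta$-cocoercive, with $\beta>0$, if $\la Bx-By,x-y\ra\ge\beta\|Bx-By\|^2$ for all $x,y$.

Abbas and Attouch \cite{AA} proved, in Hilbert spaces, that several dynamics attached to \eqref{pb} converge weakly when $B$ is cocoercive, as they do when $B$ is a gradient. They observed that demipositivity, the classical condition behind such behavior, is not clearly stable under addition. When comparing the speeds of their dynamics, they brought up the length of gradient orbits in finite dimension, and they proposed to let the regularization of the Newton dynamic vanish. These remarks lead to the question studied here: \emph{which non-potential terms preserve the length estimate of gradient flows?}

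For $B=0$ the situation is well understood. Orbits can have infinite length in infinite dimension, by Baillon's example \cite{Ba}. In $\R^n$ their length is at most $C(n)\dist(x_0,S)$. This goes back to Manselli and Pucci \cite{MP}; see \cite{DLS,DDDL} for the nonsmooth theory. The reason is that the orbits are self-contracted: their distance to any later point is nonincreasing. Rectifiability of self-contracted curves has been extended to all norms \cite{ST} and to some relaxations of the definition \cite{DDD}. It gives finite length for gradient and proximal-gradient sequences with steps $\mu\le\beta$ \cite{GBR,BD}. For non-potential operators, the results we know require a hypothesis at the solutions, such as an error bound or $\operatorname{int}S\ne\emptyset$ \cite[Th\'eor\`eme 3.13]{Br}. Self-contractedness is no longer available, since orbits may spiral.

For a Lipschitz map $F$ and an orthonormal pair $(u,v)$, set
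\[
\dv_{u,v}F=\la F'u,u\ra+\la F'v,v\ra,\qquad \curl_{u,v}F=\la F'u,v\ra-\la F'v,u\ra .
\]
Given $K\ge0$, we say that $F$ satisfies the \emph{planar condition} $(P_K)$ if
\begin{equation}\tag{$P_K$}
|\curl_{u,v}F(x)|\le K\dv_{u,v}F(x)\quad\text{for almost every $x$ and all orthonormal }u,v .
\end{equation}
This condition is stable under addition. It holds for Lipschitz gradients of convex functions and for strongly monotone Lipschitz maps. It also holds for degenerate maps such as $(x_1,x_2)\mapsto(x_1-x_2,x_1)$, which is not cocoercive.

\smallskip
1. Our main result, Theorem \ref{T:sg}, concerns the semigroup
\begin{equation}\label{sg}
\dot x(t)+\partial\Phi(x(t))+Bx(t)\ni0 .
\end{equation}
Its orbits have length at most $C\dist(x_0,S)$, with $C$ independent of $\Phi$ and $x_0$, \emph{if and only if} $B$ satisfies $(P_K)$ for some $K$. Theorem \ref{T:angle} gives the same bound for every angle-bounded maximal monotone operator, in particular for every $3$-cyclically monotone one. On the other hand, a cocoercive operator in the plane can have orbits of infinite length (Proposition \ref{P:ex}).

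\smallskip
2. For $\beta$-cocoercive $B$, we then consider the forward-backward algorithm
\begin{equation}\label{fb}
x_{k+1}=\prox_{\mu\Phi}(x_k-\mu Bx_k),\qquad 0<\mu<2\beta .
\end{equation}
Theorem \ref{T:fb} shows that the planar condition is again necessary and sufficient. To our knowledge, the length bound is new for $\beta<\mu<2\beta$ even when $B$ is a gradient.

\smallskip
3. Finally we consider the regularized Newton dynamic of Attouch and Svaiter \cite{AS},
\begin{equation}\label{rn}
v(t)\in Ax(t),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)=0 .
\end{equation}
Here vanishing regularization replaces every structural hypothesis. By Theorem \ref{T:rn}, if $\lambda(t)=e^{-\alpha t}$ with $0<\alpha<1$, the orbits have finite length for \emph{every} maximal monotone operator with a zero. This is false for $\alpha=0$ and for $\alpha=1$.

\smallskip
Section \ref{S:geo} proves the geometric inequality that replaces self-contractedness. Sections \ref{S:sg}, \ref{S:fb} and \ref{S:rn} treat the three dynamics in the above order. Some open questions are listed in Section \ref{S:persp}.

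\section{Lengths and convex hulls}\label{S:geo}

\subsection{An interpolation inequality}

\begin{theorem}\label{T:geo}
For every $n$ and $\eps>0$ there is $M=M(n,\eps)$ such that, for all $N\ge1$ and all $x_0,\dots,x_N\in\R^n$,
\[
\sum_{j=0}^{N-1}\dist\big(x_j,\co\{x_{j+1},\dots,x_N\}\big)\le\eps\sum_{j=0}^{N-1}\|x_{j+1}-x_j\|+M\diam\{x_0,\dots,x_N\}.
\]
\end{theorem}

The inequality is trivial for $\eps=1$. Its content is that $\eps$ can be arbitrarily small. We prove a stronger statement, which allows a small error and is therefore stable under projection. The use of an integrated support function comes from the mean width argument of \cite{MP}. A different induction on the dimension was used in \cite{ST}.

\begin{lemma}\label{L:geo}
For every $n\ge0$ and $\eps\in\,]0,1]$ there are $\eta\in\,]0,1]$ and $M\ge1$ with the following property. Let $t_0\le\dots\le t_N$ and $x_0,\dots,x_N\in\R^n$ satisfy $\|x_k-x_j\|\le|t_k-t_j|$. For $0\le j<N$, let $\|u_j\|\le1$ and $\delta_j\ge0$ satisfy
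\begin{equation}\label{cut}
\delta_j+\la u_j,x_k-x_j\ra\le\eta(t_k-t_j)\qquad\text{for }j<k\le N .
\end{equation}
Then
\[
\sum_{j<N}\delta_j\le\eps(t_N-t_0)+M\Theta,\qquad\text{where }\ \Theta=\max_{j<N,\ k\le N}\big(\delta_j+\la u_j,x_k-x_j\ra\big).
\]
\end{lemma}

\begin{proof}
For $n=0$, take $\eta=\eps$ and $M=1$, and use \eqref{cut} with $k=j+1$. Let $n\ge1$, and let $\eta',M'$ be the constants for $(n-1,\eps/4)$. Set
\[
\rho=\min\Big\{\frac{\eta'}2,\frac{\eps}{16M'}\Big\},\qquad M=M'\big(1+2^{n+1}n!\,\rho^{-2n}\big),\qquad \eta=\min\Big\{\rho,\frac\eps{4M}\Big\},
\]
and write $L=t_N-t_0$.

\smallskip
\noindent\emph{Step 1: a decreasing family of convex functions.} Put $u_N=0$ and $\delta_N=0$. For $0\le j,k\le N$, define
\[
a_k(u)=\la u,x_k\ra-\eta t_k,\qquad b_j=a_j(u_j)-\delta_j .
\]
Hypothesis \eqref{cut} says that $a_k(u_j)\le b_j$ for $k>j$. Moreover $a_k(u_j)-b_j\le\Theta+\eta L$ for all $j,k$. On $U=\co\{u_0,\dots,u_N\}$, define the convex functions
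\[
\Gamma(u)=\min\Big\{\sum\alpha_jb_j:\ \alpha_j\ge0,\ \sum\alpha_j=1,\ \sum\alpha_ju_j=u\Big\},\qquad H_i=\max\{\Gamma,a_i,\dots,a_N\}.
\]
Then $\Gamma(u_j)\le b_j$ and $H_0\ge\dots\ge H_N\ge\Gamma$. Since each $a_k$ is affine, $a_k-\Gamma\le\Theta+\eta L$ on $U$. The volume of $U$ is at most $2^n$, so
\begin{equation}\label{drop}
\int_U(H_0-H_N)\,du\le2^n(\Theta+\eta L).
\end{equation}

\noindent\emph{Step 2: blocks.} Call a set \emph{flat} if it lies within distance $\rho$ of a linear hyperplane. Starting from $p=0$, we split $\{0,\dots,N-1\}$ into consecutive blocks $\{p,\dots,q-1\}$. Given $p<N$, we let $q\le N$ be the largest integer such that either $q=p+1$ or $\{u_p,\dots,u_{q-1}\}$ is flat. For such a block, set
\[
\ell=t_q-t_p,\qquad\theta=\max\{a_k(u_j)-b_j:\ p\le j<q,\ p\le k\le q\}\ge\delta_p .
\]
We claim that
\begin{equation}\label{block}
\sum_{j=p}^{q-1}\delta_j\le\frac\eps2\,\ell+M'\theta .
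\end{equation}
This is clear if $q=p+1$. Otherwise, project $x_p,\dots,x_q$ and $u_p,\dots,u_{q-1}$ orthogonally onto the hyperplane. This changes $\la u_j,x_k-x_j\ra$ by at most $\rho|t_k-t_j|$. The projected data therefore satisfy \eqref{cut} with $\eta+\rho\le\eta'$ in place of $\eta$, and their quantity $\Theta$ is at most $\theta+2\rho\ell$. The induction hypothesis gives \eqref{block}.

\smallskip
\noindent\emph{Step 3: a block with $q<N$.} By maximality, $\{u_p,\dots,u_q\}$ is not flat. We can thus select $n$ of these vectors successively, each at distance more than $\rho$ from the span of the preceding ones. Hence $U'=\co\{0,u_p,\dots,u_q\}$ has volume at least $\rho^n/n!$.

Let $(j,k)$ attain the maximum $\theta$, and consider the convex function $\psi=H_q-a_k$. We estimate it at three kinds of points.
\begin{itemize}
\item Since $j<q$, we have $H_q(u_j)\le b_j$, so $\psi(u_j)\le-\theta$.
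\item For $p\le i\le q$, we have $H_q(u_i)\le a_i(u_i)$, so $\psi(u_i)\le(1+\eta)\ell\le2\ell$.
\item Since $\Gamma(0)\le-\eta t_N$, we have $H_q(0)=-\eta t_q$, so $\psi(0)\le0$.
\end{itemize}
By convexity, $\psi\le-\theta/2+2\rho\ell$ on the set $(1-\rho)u_j+\rho U'\subset U$, whose volume is at least $\rho^{2n}/n!$. Now $H_p-H_q\ge\max\{0,-\psi\}$, because $H_p\ge a_k$. Therefore
\begin{equation}\label{fat}
\theta\le4\rho\ell+2\,n!\,\rho^{-2n}\int_U(H_p-H_q)\,du .
\end{equation}

\noindent\emph{Step 4: summation.} Add \eqref{block} over all blocks. Use $\theta\le\Theta+\eta L$ for the last block and \eqref{fat} for the others. The integrals telescope, and \eqref{drop} gives
\[
\sum_j\delta_j\le\frac\eps2L+4\rho M'L+M(\Theta+\eta L)\le\eps L+M\Theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:geo}]
We may assume $\eps\le1$. Let $t_j$ be the length of the polygonal path from $x_0$ to $x_j$, and let $\pi_j$ be the projection of $x_j$ onto $\co\{x_{j+1},\dots,x_N\}$. Put $\delta_j=\|x_j-\pi_j\|$ and $u_j=(x_j-\pi_j)/\delta_j$, with $u_j=0$ if $\delta_j=0$. Then $\delta_j+\la u_j,x_k-x_j\ra=\la u_j,x_k-\pi_j\ra$. This is nonpositive for $k>j$, and at most the diameter for all $k$. Apply Lemma \ref{L:geo}.
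\end{proof}

\subsection{Approximate separation}
For a monotone operator, $w\in Ap$ and $a\in Ay$ imply
\begin{equation}\label{mono}
\la w,y-p\ra\le\|a\|\,\|y-p\| .
\end{equation}
So a point where the operator is much smaller than $\|w\|$ almost lies in the half-space $\la w,\cdot-p\ra\le0$. We will sample the orbits each time the speed is halved. The errors in \eqref{mono} then decay geometrically, and the next proposition absorbs them.

\begin{proposition}\label{P:sep}
Let $R\ge1$, $0<q<1$ and $D\ge0$. For $j\ge0$, let $y_j\in\R^n$, let $\ell_j\ge\|y_{j+1}-y_j\|$, and let $\phi_j$ be an affine $1$-Lipschitz function. Set $h_j=\phi_j(y_j)$ and $\Lambda_{jk}=\ell_j+\dots+\ell_{k-1}$. Suppose that
\begin{enumerate}
\item[(i)] $\diam\{y_j:j\ge0\}\le D$, and $0\le h_j\le D$ for all $j$;
\item[(ii)] $\ell_j\le R(h_j+h_{j+1})$ for all $j$;
\item[(iii)] $\phi_j(y_k)\le Rq^{k-j}\Lambda_{jk}$ whenever $j<k$.
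\end{enumerate}
Then $\sum_j\ell_j\le CD$, where $C$ depends only on $n$, $R$ and $q$.
\end{proposition}

\begin{proof}
Fix $N$ and put $L=\Lambda_{0N}$. Choose $m\ge1$ with $Rq^m\big(m+\frac1{1-q}\big)\le\frac1{8R}$. By (iii), for $j+m\le k\le N$,
\[
\phi_j(y_k)\le\zeta_j:=R\sum_{i=j}^{N-1}q^{\max\{m,\,i-j\}}\ell_i,\qquad\text{and}\qquad\sum_j\zeta_j\le\frac L{8R}.
\]
Hence, for $j\le N-m$,
\[
h_j\le\zeta_j+\dist\big(y_j,\co\{y_k:\ j<k\le N,\ k\equiv j\bmod m\}\big).
\]
Apply Theorem \ref{T:geo} with $\eps=1/(8Rm)$ to each residue class modulo $m$. Each class forms a path of length at most $L$. Bounding the last $m$ values of $h_j$ by $D$, we get
\[
\sum_{j=0}^Nh_j\le\frac L{4R}+m(M+1)D .
\]
By (ii), $L\le2R\sum_{j\le N}h_j$. Thus $L\le4Rm(M+1)D$, for every $N$.
\end{proof}

\section{The semigroup generated by $-(\partial\Phi+B)$}\label{S:sg}

\subsection{Length of the orbits}
Let $A$ be maximal monotone and $x_0\in\dom A$. The inclusion $\dot x+Ax\ni0$, $x(0)=x_0$, has a unique Lipschitz solution. Its speed is nonincreasing, and $\|x(t)-z\|$ is nonincreasing for each $z\in S$ \cite[Th\'eor\`eme 3.1]{Br}.

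\begin{theorem}\label{T:sg}
Let $B:\R^n\to\R^n$ be monotone and Lipschitz continuous. The following are equivalent.
\begin{enumerate}
\item[(a)] $B$ satisfies $(P_K)$ for some $K\ge0$.
\item[(b)] There is $C$ such that, for every proper lower semicontinuous convex $\Phi$ with $S\ne\emptyset$ and every $x_0\in\dom\partial\Phi$, the orbit of \eqref{sg} satisfies
\begin{equation}\label{length}
\int_0^\infty\|\dot x(t)\|\,dt\le C\dist(x_0,S).
\end{equation}
\end{enumerate}
If {\rm(a)} holds, $C$ can be chosen to depend only on $n$ and $K$. If {\rm(b)} holds, one can take $K=2C$.
\end{theorem}

Following \cite{BB,BH}, a monotone operator $A$ is called \emph{$\sigma$-angle-bounded} if
\begin{equation}\label{ab}
\la a_1-a_2,x_2-x_3\ra\le\sigma\la a_1-a_3,x_1-x_3\ra\qquad\text{whenever }a_i\in Ax_i .
\end{equation}
The case $\sigma=1$ is $3$-cyclic monotonicity. For linear operators, Baillon and Haddad \cite{BH} proved that \eqref{ab} makes the semigroup analytic.

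\begin{theorem}\label{T:angle}
Let $A$ be a $\sigma$-angle-bounded maximal monotone operator on $\R^n$ with $S\neq\emptyset$. Then every orbit of $\dot x+Ax\ni0$ with $x_0\in\dom A$ satisfies \eqref{length}, with $C$ depending only on $n$ and $\sigma$.
\end{theorem}

Since the speed is nonincreasing, \eqref{length} implies $\|\dot x(t)\|=o(1/t)$, and the orbit converges to a point of $S$. The proof has four parts: an inequality for closed curves, the construction of a Lyapunov function, the length estimate, and the converse.

\medskip
\noindent\textbf{A. Circulation along closed curves.}
We write $\|a\wedge b\|=(\|a\|^2\|b\|^2-\la a,b\ra^2)^{1/2}$. The next lemma is an application of the classical first variation of area.

\begin{lemma}\label{L:loop}
Let $G:\R^n\to\R^n$ be Lipschitz and satisfy $(P_K)$. For every closed Lipschitz curve $\gamma$,
\[
\Big|\oint\la G(\gamma),\dot\gamma\ra\,ds\Big|\le K\oint\|G(\gamma)\wedge\dot\gamma\|\,ds .
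\]
\end{lemma}

\begin{proof}
Mollification preserves $(P_K)$ and converges uniformly. So we may assume that $G$ is smooth, that $G'$ is bounded, and that $(P_K)$ holds everywhere. For a Lipschitz map $X$ from the closed unit disc to $\R^n$, let $d\mathcal A=\|\partial_1X\wedge\partial_2X\|\,ds_1ds_2$ be its area element. Let $a$ be the infimum of the areas of such maps with boundary values $\gamma$. Fix $0<h<1$, and choose $X$ of area at most $a+h^2$.

Where the area element is nonzero, let $(u,v)$ be a positively oriented orthonormal basis of the tangent plane. Set $I_X=\int\dv_{u,v}G(X)\,d\mathcal A$. Stokes' formula and $(P_K)$ give
\[
\Big|\oint\la G(\gamma),\dot\gamma\ra\,ds\Big|=\Big|\int\curl_{u,v}G(X)\,d\mathcal A\Big|\le KI_X .
\]
In the following estimates, the constants in $O(h^2)$ depend only on $G$ and $\gamma$. Since
\[
\|(u-hG'u)\wedge(v-hG'v)\|\le1-h\dv_{u,v}G+O(h^2),
\]
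the disc $X-hG(X)$ has area at most $a-hI_X+O(h^2)$. The collar $(r,s)\mapsto\gamma(s)-rG(\gamma(s))$, $0\le r\le h$, has area at most $h\oint\|G(\gamma)\wedge\dot\gamma\|\,ds+O(h^2)$. Glued together, they form a Lipschitz disc with boundary values $\gamma$, whose area is at least $a$. Hence $I_X\le\oint\|G(\gamma)\wedge\dot\gamma\|\,ds+O(h)$. Let $h\to0$.
\end{proof}

\noindent\textbf{B. A Lyapunov function.}
Set $c=\sqrt{1+K^2}$. We define a potential by an infimum over paths, in the spirit of Rockafellar's integration of cyclically monotone operators \cite{Ro} and of Willems' storage functions \cite{Wi}.

\begin{proposition}\label{P:V}
Let $F$ be monotone, Lipschitz and satisfy $(P_K)$. Let $p\in\R^n$ and $w=Fp$. There is a function $V:\R^n\to\R$ such that, for every Lipschitz curve $\gamma:[s,t]\to\R^n$,
\begin{equation}\label{energy}
V(\gamma(t))-V(\gamma(s))\le\int_s^t\Big(-\|\dot\gamma\|^2+c\,\|\dot\gamma+F\gamma-w\|\,\|\dot\gamma\|\Big)dr,
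\end{equation}
and, for every $x$,
\begin{equation}\label{Vbound}
|V(x)|\le2c\,\|Fx-w\|\,\|x-p\| .
\end{equation}
\end{proposition}

\begin{proof}
The map $G=F-w$ satisfies $(P_K)$. For a Lipschitz curve $\gamma$, put
\[
\mathcal L(\gamma)=\int\big(\la G\gamma,\dot\gamma\ra+K\|G\gamma\wedge\dot\gamma\|\big)\,dr .
\]
Let $V(x)$ be the infimum of $\mathcal L$ over the curves from $p$ to $x$. By Lemma \ref{L:loop}, $\mathcal L\ge0$ on closed curves. Hence $V$ is finite and $V(p)=0$. Concatenation gives $V(\gamma(t))-V(\gamma(s))\le\mathcal L(\gamma)$. With $f=\dot\gamma+G\gamma$, the integrand of $\mathcal L$ equals
\[
-\|\dot\gamma\|^2+\la f,\dot\gamma\ra+K\|f\wedge\dot\gamma\|\le-\|\dot\gamma\|^2+c\|f\|\|\dot\gamma\| .
\]
This proves \eqref{energy}.

For \eqref{Vbound}, let $\tau>0$ and $\xi=x-p+\tau Gx$. The curve $\gamma(r)=(I+\tau G)^{-1}(p+r\xi)$, $0\le r\le1$, joins $p$ to $x$. The resolvent of $G$ and the identity minus the resolvent are both nonexpansive. So $\|\dot\gamma\|\le\|\xi\|$ and $\tau\|G\gamma(r)\|\le r\|\xi\|$. Traversing $\gamma$ in both directions, we obtain
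\[
|V(x)|\le c\int_0^1\|G\gamma\|\|\dot\gamma\|\,dr\le\frac c{2\tau}\big(\|x-p\|+\tau\|Gx\|\big)^2 .
\]
Take the infimum over $\tau$.
\end{proof}

\begin{remark}
The function $V$ is locally Lipschitz. Where it is differentiable, $\la\nabla V-G,u\ra\le K\|G\wedge u\|$ for all $u$. Thus $\nabla V-G$ is orthogonal to $G$ and has norm at most $K\|G\|$. So $G$ is within the angle $\arctan K$ of a gradient, whatever the dimension.
\end{remark}

\noindent\textbf{C. Proof of the length estimate.}
We use the resolvent $J_\tau=(I+\tau F)^{-1}$ and the Yosida approximation $F_\tau=(I-J_\tau)/\tau$. Recall that $F_\tau x=F(J_\tau x)$, that $\|F_\tau x\|\le\|Fx\|$, and that $\tau F_\tau$ is nonexpansive. In particular, $\tau\|F_\tau x\|\le\|x-z\|$ if $Fz=0$.

\begin{proposition}\label{P:lip}
Let $F$ be monotone, Lipschitz and satisfy $(P_K)$, and let $Fz=0$. Every solution of $\dot x+Fx=0$ has length at most $C(n,K)\|x(0)-z\|$.
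\end{proposition}

\begin{proof}
Put $D_0=\|x(0)-z\|$. We may assume $Fx(0)\ne0$. Then the speed $\|Fx(t)\|$ is continuous, positive and nonincreasing. Let $\omega_j=2^{-j}\|Fx(0)\|$, let $s_j$ be the first time at which the speed equals $\omega_j$, and let $y_j=x(s_j)$.

Suppose that $s_j$ is finite and that the speed is at least $\omega_j/2$ on $[s_j,s_j+\tau]$, with $\tau>0$. Set $p=J_\tau y_j$ and $w=Fp$. Then
\[
y_j-p=\tau w,\qquad\|w\|\le\omega_j,\qquad\tau\|w\|\le D_0 .
\]
By monotonicity, $\|x(t)-p\|$ grows at rate at most $\|w\|$. So $\|x(t)-p\|\le2\tau\|w\|$ on $[s_j,s_j+\tau]$. By \eqref{Vbound}, $|V(x(t))|\le8c\tau\omega_j\|w\|$ on this interval. Applying \eqref{energy} to the orbit gives
\[
\frac{\tau\omega_j^2}4\le\int_{s_j}^{s_j+\tau}\|\dot x\|^2dt\le16c\tau\omega_j\|w\|+c\tau\omega_j\|w\|,
\]
that is,
\begin{equation}\label{key}
\omega_j\le68c\,\|w\| .
\end{equation}
In particular $\tau\omega_j\le68cD_0$, so $s_{j+1}$ is finite.

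Now take $\tau=s_{j+1}-s_j$, and define
\[
\ell_j=\tau\omega_j,\qquad\phi_j(y)=\la w,y-p\ra/\|w\| .
\]
The length of the orbit on $[s_j,s_{j+1}]$ is at most $\ell_j$. The number $h_j=\phi_j(y_j)=\tau\|w\|$ satisfies $\ell_j/(68c)\le h_j\le\min\{\ell_j,D_0\}$. For $k>j$, \eqref{mono} and \eqref{key} give
\[
\phi_j(y_k)\le\frac{\omega_k}{\|w\|}(\Lambda_{jk}+h_j)\le136c\,2^{j-k}\Lambda_{jk}.
\]
Proposition \ref{P:sep} applies with $R=136c$, $q=1/2$ and $D=2D_0$. Since the speed never vanishes, $s_j\to\infty$, and the result follows.
\end{proof}

\begin{proof}[Proof of {\rm(a)}$\Rightarrow${\rm(b)} in Theorem \ref{T:sg}]
Let $z$ be the point of $S$ nearest to $x_0$. Replacing $\Phi$ by $\Phi+\la Bz,\cdot\ra$ and $B$ by $B-Bz$, we may assume that $Bz=0\in\partial\Phi(z)$. Let $\Phi_\lambda$ be the Moreau envelope of $\Phi$. The map $\nabla\Phi_\lambda+B$ is monotone and Lipschitz, and it vanishes at $z$. It satisfies $(P_K)$, because the Hessian of $\Phi_\lambda$ is symmetric and positive semidefinite almost everywhere.

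As $\lambda\to0$, the resolvents of these maps converge pointwise to those of $\partial\Phi+B$. Hence their orbits issued from $x_0$ converge to that of \eqref{sg}, locally uniformly in time \cite[Th\'eor\`emes 2.4 and 3.16]{Br}. Length is lower semicontinuous under this convergence, so Proposition \ref{P:lip} gives \eqref{length}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:angle}]
We may assume $\sigma\ge1/4$. The graph of the Yosida approximation $A_\lambda$ consists of the pairs $(x+\lambda a,a)$ with $a\in Ax$. Since $\la a_1-a_2,a_2-a_3\ra\le\frac14\|a_1-a_3\|^2$, the map $A_\lambda$ also satisfies \eqref{ab}.

Let $A_\lambda$ be differentiable at $y$, with derivative $Y$. Apply \eqref{ab} at the points $y+hu$, $y\pm hv$, $y$, and let $h\to0$. We get $|\la Yu,v\ra|\le\sigma\la Yu,u\ra+\la Yv,v\ra$. Exchanging $u$ and $v$ and adding, we see that $A_\lambda$ satisfies $(P_{\sigma+1})$. It has the same zeros as $A$. Apply Proposition \ref{P:lip} and let $\lambda\to0$, as above.
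\end{proof}

\noindent\textbf{D. Necessity of the planar condition.}

\begin{proof}[Proof of {\rm(b)}$\Rightarrow${\rm(a)} in Theorem \ref{T:sg}]
Let $B$ be differentiable at $z$. Let $(u,v)$ be an orthonormal pair, $\Pi$ its span, and $P$ the orthogonal projection onto $\Pi$. On $\Pi$ we can write $PB'(z)=\Sigma+bJ$. Here $\Sigma$ is symmetric positive semidefinite with trace $\dv_{u,v}B(z)$, $J$ is the rotation taking $u$ to $v$, and $2b=\curl_{u,v}B(z)$.

Take $m>\dv_{u,v}B(z)$ and $Q=mI-\Sigma$, which is positive definite on $\Pi$. Define
\begin{equation}\label{test}
\Phi(z+\xi)=\tfrac12\la Q\xi,\xi\ra-\la Bz,\xi\ra\ \ \text{ if }\xi\in\Pi,\qquad\Phi(z+\xi)=+\infty\ \ \text{ otherwise.}
\end{equation}
Then $z\in S$. The orbit issued from $z+hu$ is $z+h\xi_h(t)$, where
\[
\dot\xi_h+Q\xi_h+h^{-1}P\big(B(z+h\xi_h)-Bz\big)=0,\qquad\xi_h(0)=u .
\]
By (b), $\xi_h$ has length at most $C$. As $h\downarrow0$, $\xi_h$ converges locally uniformly to $e^{-t(mI+bJ)}u$, whose length is $\sqrt{m^2+b^2}/m$. Hence $|b|\le Cm$. Letting $m\downarrow\dv_{u,v}B(z)$ gives $(P_{2C})$.
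\end{proof}

\subsection{Cocoercivity does not imply finite length}

\begin{proposition}\label{P:ex}
There is a $\frac18$-cocoercive operator $B$ on $\R^2$ whose only zero is $0$, and such that every nonconstant orbit of $\dot x+Bx=0$ has infinite length.
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$. Let $r_0=1$ and $r_{k+1}=r_k^2/100$. Define $B0=0$, and
\[
Bx=r_k(r_k+i)x\quad\text{on the annulus }E_k=\{r_k/2\le|x|\le r_k\}.
\]
On each $E_k$ this map is $\frac12$-cocoercive. Suppose that $x\in E_k$ and that $y$ is $0$ or lies in a later annulus. Then $|y|\le r_k|x|/50$, and
\[
\la Bx-By,x-y\ra\ge r_k^2|x|^2-2\sqrt2\,r_k|x||y|\ge\tfrac12r_k^2|x|^2,\qquad|Bx-By|^2\le4r_k^2|x|^2 .
\]
So $B$ is $\frac18$-cocoercive on its domain. Equivalently, $I-B/4$ is nonexpansive there, and Kirszbraun's theorem extends $B$ to $\R^2$ with the same constant.

The set of zeros is convex, contains $0$ and misses every $E_k$, so it equals $\{0\}$. By the convergence theorem for the semigroup in \cite{AA}, every orbit tends to $0$. A nonconstant orbit never reaches $0$, so it crosses $E_k$ for all large $k$. In $E_k$ its speed is at least $1/r_k$ times its radial speed. Each crossing therefore has length at least $1/2$.
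\end{proof}

\section{The forward-backward algorithm}\label{S:fb}

\begin{theorem}\label{T:fb}
Let $B:\R^n\to\R^n$ be $\beta$-cocoercive, and let $0<\mu<2\beta$. The following are equivalent.
\begin{enumerate}
\item[(a)] $B$ satisfies $(P_K)$ for some $K\ge0$.
\item[(c)] There is $C$ such that, for every proper lower semicontinuous convex $\Phi$ with $S\ne\emptyset$ and every $x_0\in\R^n$, the sequence \eqref{fb} satisfies
\[
\sum_{k\ge0}\|x_{k+1}-x_k\|\le C\dist(x_0,S).
\]
\end{enumerate}
If {\rm(a)} holds, $C$ can be chosen to depend only on $n$, $K$ and $\mu/\beta$, and $\|x_{k+1}-x_k\|=o(1/k)$.
\end{theorem}

\noindent\textbf{A. Preliminary estimates.}
Assume (a). Let $z$ be the point of $S$ nearest to $x_0$, and put $D_0=\|x_0-z\|$. As before, we may assume $Bz=0\in\partial\Phi(z)$; this does not change the iterates. Since $\prox_{\mu\Phi_\lambda}\to\prox_{\mu\Phi}$ pointwise, and these maps are nonexpansive, each iterate computed with $\Phi_\lambda$ converges to the iterate computed with $\Phi$. It is therefore enough to prove a bound $CD_0$ when $\nabla\Phi$ is Lipschitz.

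Multiplying $\Phi$ and $B$ by $\mu$, we may also take $\mu=1$. Then $\nu=2\beta-1>0$, and $T=\prox_\Phi\circ(I-B)$ is nonexpansive. The constants $C_0,C_1,\dots$ below depend only on $K$ and $\nu$. Set
\[
F=\nabla\Phi+B,\qquad d_k=x_{k+1}-x_k,\qquad e_k=Bx_{k+1}-Bx_k,\qquad w_k=Fx_k .
\]
The map $F$ satisfies $(P_K)$. The iteration gives $w_{k+1}=e_k-d_k$ and $w_k+d_k=\nabla\Phi(x_k)-\nabla\Phi(x_{k+1})$. Cocoercivity of $B$ and monotonicity of $\nabla\Phi$ then give
\begin{equation}\label{res}
\|w_{k+1}\|^2\le\|d_k\|^2-\nu\|e_k\|^2,\qquad\|d_k\|^2+\|w_k+d_k\|^2\le\|w_k\|^2 .
\end{equation}
Thus $\|d_{k+1}\|\le\|w_{k+1}\|\le\|d_k\|$. Since the initial point is arbitrary, we also have $\|Tp-p\|\le\|Fp\|$ for every $p$.

Put $\Delta_k=\|w_k\|^2-\|w_{k+1}\|^2$. Adding the inequalities \eqref{res}, and using $w_{k+1}-w_k=e_k-(w_k+d_k)$, we obtain
\begin{equation}\label{small}
\|e_k\|^2+\|w_{k+1}-w_k\|^2\le C_0\Delta_k .
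\end{equation}

\noindent\textbf{B. Lyapunov analysis.}

\begin{lemma}\label{L:step}
Let $p\in\R^n$ and $w=Fp$, and let $V$ be given by Proposition \ref{P:V}. Then
\[
V(x_{k+1})-V(x_k)\le-\tfrac12\|d_k\|^2+C_1\Delta_k+c^2\|w\|^2 .
\]
\end{lemma}

\begin{proof}
For $0\le r\le1$, let $\gamma(r)=(I+F)^{-1}\big(x_k+w_k+r(e_k-w_k)\big)$ and $g=F\gamma$. This Lipschitz curve joins $x_k$ to $x_{k+1}$. We have $\dot\gamma+\dot g=e_k-w_k$, and $\la\dot\gamma,\dot g\ra\ge0$ by monotonicity. Hence
\[
\int_0^1\|\dot g\|^2dr\le\la w_{k+1}-w_k,e_k-w_k\ra=\la w_{k+1}-w_k,e_k\ra+\tfrac12\Delta_k+\tfrac12\|w_{k+1}-w_k\|^2 .
\]
By \eqref{small}, this is at most a constant times $\Delta_k$. The same holds for $\int_0^1\|\dot\gamma+g\|^2dr$, since $\dot\gamma+g=e_k-\dot g+(g-g(0))$. By Young's inequality, the right side of \eqref{energy} is at most
\[
-\tfrac12\int_0^1\|\dot\gamma\|^2dr+c^2\int_0^1\|\dot\gamma+g\|^2dr+c^2\|w\|^2 .
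\]
It remains to note that $\int_0^1\|\dot\gamma\|^2dr\ge\|d_k\|^2$.
\end{proof}

\begin{lemma}\label{L:run}
Suppose that $N\ge1$ and $\omega/2<\|d_i\|\le\omega$ for $k\le i<k+N$. Then $w=F_Nx_k$ satisfies $\omega/C_2\le\|w\|\le2\omega$.
\end{lemma}

\begin{proof}
First, $\|w\|\le\|F_Nx_{k+1}\|+\|d_k\|/N\le\|w_{k+1}\|+\omega\le2\omega$.

Let $p=J_Nx_k$, so that $Fp=w$ and $\|x_k-p\|=N\|w\|$. Since $T$ is nonexpansive and $\|Tp-p\|\le\|w\|$, we have $\|x_i-p\|\le2N\|w\|$ for $k\le i\le k+N$. In particular $\omega/2<\|d_k\|\le4N\|w\|$. This settles the case $N<16C_1+2$.

Now let $N\ge16C_1+2$. For $k<i\le k+N$ we have $\|w_i\|\le\omega$, so \eqref{Vbound} gives $|V(x_i)|\le12cN\omega\|w\|$. Summing Lemma \ref{L:step} over $k<i<k+N$ yields
\[
\frac{(N-1)\omega^2}8\le24cN\omega\|w\|+C_1\omega^2+2c^2N\omega\|w\| .
\]
Hence $N\omega^2/16\le26c^2N\omega\|w\|$.
\end{proof}

\noindent\textbf{C. Proof of the theorem.}

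\begin{proof}[Proof of {\rm(a)}$\Rightarrow${\rm(c)}]
We may assume $d_0\ne0$. Let $\omega_j=2^{-j}\|d_0\|$, and let $k_j$ be the first index $k$ with $\|d_k\|\le\omega_j$. In Lemma \ref{L:run} we have $N\|w\|\le\|x_k-z\|\le D_0$, and so $N\omega\le C_2D_0$. It follows by induction that every $k_j$ is finite. Set
\[
N_j=k_{j+1}-k_j,\qquad y_j=x_{k_j},\qquad\ell_j=N_j\omega_j .
\]
Then $\|y_{j+1}-y_j\|\le\ell_j$ and $\sum_k\|d_k\|\le\sum_j\ell_j$.

If $N_j=0$, take $\phi_j=0$. Otherwise let $p=J_{N_j}y_j$, $w=Fp$ and $\phi_j=\la w,\cdot-p\ra/\|w\|$. By Lemma \ref{L:run}, $h_j=N_j\|w\|$ satisfies $\ell_j/C_2\le h_j\le\min\{2\ell_j,D_0\}$.

Let $i>j$, with $N_j\ge1$. The point $y'=x_{k_i+1}$ satisfies $\|y'-y_i\|\le\omega_i$ and $\|Fy'\|\le\omega_i$. Since $\omega_j\le\ell_j\le\Lambda_{ji}$, we have $\|y'-p\|\le4\Lambda_{ji}$. By \eqref{mono},
\[
\phi_j(y_i)\le\omega_i+\phi_j(y')\le\omega_i+\frac{\omega_i}{\|w\|}\,4\Lambda_{ji}\le(1+4C_2)\,2^{j-i}\Lambda_{ji}.
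\]
Proposition \ref{P:sep} applies with $D=2D_0$ and gives (c). Finally, a summable nonincreasing sequence is $o(1/k)$.
\end{proof}

\begin{proof}[Proof of {\rm(c)}$\Rightarrow${\rm(a)}]
We keep the original step $\mu$, and use the notation and the function $\Phi$ of \eqref{test}. Since $\dv_{u,v}B(z)\le2/\beta$, we can choose $m$ with $\mu m\le4$. Start from $z+hu$, rescale by $h$, and let $h\downarrow0$. The iterates converge to the sequence in $\Pi$ defined by
\[
(I+\mu Q)(\xi_{k+1}-\xi_k)=-\mu(mI+bJ)\xi_k,\qquad\xi_0=u,
\]
which therefore has length at most $C$. This is a forward-backward sequence for a linear problem with $\beta$-cocoercive forward part and unique solution $0$. So $\|\xi_k\|\le1$ and $\xi_k\to0$ \cite[Theorem 26.14]{BC}.

In one step, $\frac12\la(I+\mu Q)\xi_k,\xi_k\ra$ decreases by at most $\mu m\|\xi_k\|^2$. Hence $\sum\|\xi_k\|\ge\sum\|\xi_k\|^2\ge1/(2\mu m)$. Since $\|I+\mu Q\|\le5$, we also have $\|\xi_{k+1}-\xi_k\|\ge\mu|b|\|\xi_k\|/5$. Thus $|b|\le10Cm$. Letting $m\downarrow\dv_{u,v}B(z)$ gives $(P_{20C})$.
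\end{proof}

\section{The regularized Newton dynamic with vanishing regularization}\label{S:rn}

Let $A$ be maximal monotone, let $v_0\in Ax_0$, and let $\lambda:[0,+\infty[\,\to\,]0,+\infty[$ be locally absolutely continuous. Then \eqref{rn} has a unique locally absolutely continuous solution with $(x(0),v(0))=(x_0,v_0)$ \cite{AS}.

\begin{theorem}\label{T:rn}
Let $A$ be any maximal monotone operator on $\R^n$ with $S\ne\emptyset$. Suppose that
\[
0<\alpha_1\le-\dot\lambda(t)/\lambda(t)\le\alpha_2<1\qquad\text{for almost every }t .
\]
Then every solution of \eqref{rn} satisfies
\[
\int_0^\infty\|\dot x(t)\|\,dt\le\int_0^\infty\frac{\|v(t)\|}{\lambda(t)}\,dt\le C\dist\Big(x_0+\frac{v_0}{\lambda(0)},S\Big),
\]
where $C$ depends only on $n$, $\alpha_1$ and $\alpha_2$.
\end{theorem}

\begin{proof}
We begin with standard estimates, as in \cite{AS}. Put $\mu=1/\lambda$, $\alpha=\dot\mu/\mu\in[\alpha_1,\alpha_2]$ and $y=x+\mu v$. Monotonicity gives $\la\dot x,\dot v\ra\ge0$. With \eqref{rn}, this yields
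\[
\|\dot x\|\le\mu\|v\|,\qquad\|\dot v\|\le\|v\|,\qquad\la\dot v,v\ra\le0,\qquad\dot y=-(1-\alpha)(y-x).
\]
For $z\in S$ we have $\la y-x,y-z\ra\ge\mu^2\|v\|^2$. Let $z$ be nearest to $y(0)$, and put $D_0=\|y(0)-z\|$. Then $\mu\|v\|\le\|y-z\|\le D_0$ for all $t$.

We may assume $v_0\ne0$. Then $\|v\|$ is nonincreasing and tends to $0$, and
\begin{equation}\label{slow}
\|v(t)\|\ge e^{-(t-s)}\|v(s)\|\qquad\text{for }s\le t .
\end{equation}
Let $s_j$ be the first time at which $\|v\|$ equals $\omega_j=2^{-j}\|v_0\|$. By \eqref{slow}, $s_{j+1}-s_j\ge\log2$. Set
\[
y_j=y(s_j),\qquad\ell_j=\int_{s_j}^{s_{j+1}}\mu\|v\|\,dt,\qquad\phi_j=\la v(s_j),\cdot-x(s_j)\ra/\omega_j .
\]
On $[s_j,s_{j+1}]$, both $x$ and $y$ have length at most $\ell_j$. We have $h_j=\phi_j(y_j)=\mu(s_j)\omega_j\le D_0$. Since $\mu$ is increasing and $\mu\le\dot\mu/\alpha_1$,
\[
h_j/3\le\ell_j\le\omega_j\mu(s_{j+1})/\alpha_1=2h_{j+1}/\alpha_1 .
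\]

It remains to check (iii) in Proposition \ref{P:sep}. Fix $j<k$, and let $\kappa=1-\alpha_2$ and $q=2^{-\kappa/2}$. For $t\in[s_j,s_k]$, put $E(t)=\exp\big(-\int_t^{s_k}(1-\alpha)\big)$. The equation for $y$ gives
\[
\phi_j(y_k)=E(s_j)h_j+\int_{s_j}^{s_k}(1-\alpha)E\,\phi_j(x)\,dt .
\]
By \eqref{slow}, $E(t)\le(\omega_k/\|v(t)\|)^\kappa$. By \eqref{mono},
\[
\phi_j(x(t))\le\frac{\|v(t)\|}{\omega_j}\Lambda_{jk}\le\Big(\frac{\|v(t)\|}{\omega_j}\Big)^{\kappa/2}\Lambda_{jk}.
\]
Therefore $E(s_j)\le q^{k-j}$ and $E^{1/2}\phi_j(x)\le q^{k-j}\Lambda_{jk}$. Since $\int_{s_j}^{s_k}(1-\alpha)E^{1/2}dt\le2$, we conclude that
\[
\phi_j(y_k)\le q^{k-j}(h_j+2\Lambda_{jk})\le5q^{k-j}\Lambda_{jk}.
\]
Apply Proposition \ref{P:sep} with $R=\max\{5,2/\alpha_1\}$ and $D=2D_0$.
\end{proof}

\begin{remark}
For $\lambda(t)=\lambda(0)e^{-\alpha t}$, finite length fails at both ends of the range $0<\alpha<1$, already in $\R^2$.

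a) Let $\alpha=0$ and $\lambda=1$. Take $B$ from Proposition \ref{P:ex}. The map $B/8$ is firmly nonexpansive, so it is the Yosida approximation of index $1$ of a maximal monotone operator $A$. Then $\dot y=-By/8$ and $x=y-By/8$. While $y$ is in $E_k$, we have $\|\dot x\|\ge\frac78\|\dot y\|$. So $x$ has infinite length whenever $y(0)\neq0$.

b) Let $\alpha=1$, which is the choice discussed in \cite{AA}. Then $y$ is constant, and $x(t)=(I+A/\lambda(t))^{-1}y(0)$ is the Tikhonov path. Bolte and Pauwels \cite{BP} constructed a smooth coercive convex function on $\R^2$ for which this path has infinite length.
\end{remark}

\section{Perspective}\label{S:persp}

1. The constants must depend on $n$. For a diagonal quadratic function with widely separated eigenvalues, the gradient orbit issued from $(1,\dots,1)$ has length close to $n=\sqrt n\,\dist(x_0,S)$. The constants produced by Lemma \ref{L:geo} are far larger than those known for gradient flows \cite{MP,GBR}. We do not know their true order of growth.

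\smallskip
2. Theorem \ref{T:rn} treats the whole operator implicitly. In the split Newton system $\lambda\dot x+\dot v+v+Bx=0$, $v\in\partial\Phi(x)$, of \cite{AA}, the case $\Phi=0$ is a change of time in the semigroup of $B$. By Proposition \ref{P:ex}, vanishing regularization cannot give finite length there for all cocoercive $B$. Whether the planar condition suffices for that system remains open.

\end{document}
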